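# Minimax rates for parabolic SPDE's with a time-dependent coefficient and an unknown traceless perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coefficient of Hölder smoothness $\beta$ in a diagonalizable stochastic parabolic equation is estimated from $N$ Fourier modes, whose Fisher information has order $N^{q+1}$, $q>-1$. When the coefficient multiplies the leading operator, the kernel estimator of Huebner and Lototsky tolerates unknown diagonal perturbations of the drift that preserve parabolicity and have zero trace on the observed modes. We determine how far its mean-square rate $N^{-2\beta(q+1)/(4\beta+1)}$ can be improved without losing this property. For deterministic perturbations of fixed relative size, the minimax risk has order $(\sqrt{\log N}/N^{q+1})^{2\beta/(2\beta+1)}$. We also find its order uniformly in the size of the perturbation. For predictable perturbations of fixed size, the minimax risk has the order of an explicit, larger power of $N$.

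## 1. Introduction

Stochastic parabolic equations model quantities, such as heat or tracer anomalies, that dissipate under random forcing. The operator in such a model is seldom known exactly. A medium treated as isotropic, for instance, may be so only on average. We ask how well a coefficient can be estimated when the model describes the eigenvalues correctly only on average.

Huebner and Rozovskii (1995) studied maximum likelihood estimation of a constant coefficient from the first $N$ Fourier modes. For a time-dependent coefficient, Huebner and Lototsky (2000a) constructed a kernel estimator with mean-square error $O(N^{-2\beta(q+1)/(4\beta+1)})$, and Huebner and Lototsky (2000b) analyzed sieve maximum likelihood; see Cialenco (2018) for a survey. Lower bounds for other observation schemes were obtained by Altmeyer, Tiepner and Wahl (2022) and Pasemann and Reiß (2025). We know of no earlier lower bound for the problem below.

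The kernel estimator has an unusual form. It divides the equation for each mode $u_k$ by a truncation of $u_k$ and then adds, so what it estimates is the *trace* of the drift. Consider therefore
$$du=(A_0+\theta(t)A_1+B(t))u\,dt+dW,\tag{1.1}$$
where $B(t)$ is unknown, is diagonal in the common eigenbasis of $A_0$ and $A_1$, preserves parabolicity, and has zero trace on the observed modes. No regularity in time is required of $B$. If $A_1$ is the leading operator and $B$ is deterministic, the proof of Huebner and Lototsky (2000a) applies with changes of notation only. By contrast, a likelihood that ignores $B$ can give an inconsistent estimator (Section 4).

In this paper we find the order of the minimax risk in (1.1). For deterministic $B$, the exponent $4\beta+1$ can be reduced to $2\beta+1$, but every estimator loses a factor $\sqrt{\log N}$ in information when $B$ has fixed relative size. For predictable $B$ the loss is polynomial. In one of the two resulting regimes, the original kernel estimator is rate optimal once its threshold and bandwidth are changed.

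Several ideas come from other settings. Averaging individual regressions is the mean group method of Pesaran and Smith (1995), and Graham and Powell (2012) trim small denominators in random coefficient panels. Moment-matching priors and Hermite polynomial estimators appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Kim (2014) obtains a factor $\sqrt{\log n}$ for normal mixture densities. The particular difficulty here is that the perturbations in a prior must be deterministic and exactly traceless at every instant. We construct mixtures of such perturbations that imitate a feedback acting on the modes close to zero.

Section 2 describes the model. Section 3 states and proves the main results, and Section 4 gives examples. The priors are constructed in the Appendix.

## 2. The model

Let $A_0,A_1$ have orders $m_0,m_1$ on a $d$-dimensional domain or manifold, let $2m=\max(m_0,m_1)>0$, and let $W$ be a cylindrical Brownian motion. Put
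$$a=\frac{2m}{d},\qquad p=\frac{2m-m_1}{d},\qquad q=a-2p=\frac{2(m_1-m)}{d}.$$
Fix $\theta_-<\theta_+$. Our standing assumptions correspond to those of Huebner and Lototsky (2000a).

**(H1)** In some orthonormal basis, $A_0\varphi_k=\kappa_k\varphi_k$ and $A_1\varphi_k=\nu_k\varphi_k$.

**(H2)** For large $k$, $|\nu_k|\asymp k^{a-p}$, and $\lambda_k(y):=-(\kappa_k+y\nu_k)$ satisfies $\underline c\,k^a\le\lambda_k(y)\le\overline c\,k^a$ on $[\theta_-,\theta_+]$, where $\underline c>0$.

**(H3)** We have $q>-1$, and $F:=\sum_{k\le N}\nu_k$ satisfies $|F|\asymp N^{1+a-p}$. The initial values $u_k(0)$ are deterministic and grow at most polynomially in $k$.

Write
$$\Lambda=N^a,\qquad I=\frac{F^2}{N\Lambda}\asymp N^{q+1}.$$
With $B(t)\varphi_k=b_k(t)\varphi_k$, the observations are the paths on $[0,T]$ of
$$du_k=-\mu_k(t)u_k\,dt+dw_k,\qquad \mu_k(t)=\lambda_k(\theta(t))-b_k(t),\qquad k\le N,$$
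where the $w_k$ are independent Brownian motions. Fix $0<\rho_0<\underline c$. For $0\le\rho\le\rho_0$ we require
$$|b_k(t)|\le\rho k^a,\qquad \sum_{k\le N}b_k(t)=0,\qquad 0\le t\le T.\tag{2.1}$$
Let $\mathcal D_N(\rho)$ be the class of deterministic Borel functions $b$ satisfying (2.1). Let $\mathcal P_N(\rho)$ be the class of predictable processes satisfying (2.1), on any stochastic basis carrying the $w_k$.

Fix $0<t_1\le t_2<T$. Throughout, $N$ is large, and the positive constants $c,C$ do not depend on $N$, $\theta$, $b$ or $t\in[t_1,t_2]$. In statements about $\mathcal D_N(\rho)$ they do not depend on $\rho$ either.

For deterministic $b$ the modes are independent Gaussian processes, with variances
$$D_k^2(s)=\int_0^s\exp\Big(-2\int_r^s\mu_k\Big)dr.\tag{2.2}$$
For $s\ge t_1/2$ their means are $O(e^{-ck^a})$. Hence
$$ck^{-a}\le D_k^2(s)\le Eu_k^2(s)\le Ck^{-a}.\tag{2.3}$$
For predictable $b$ we use the following substitute for Gaussianity and independence.

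**Proposition 2.1.** *Let $b\in\mathcal P_N(\rho)$, $s\ge1/\Lambda$, $\omega>0$, $v=\omega\Lambda^{-1/2}$ and $k\ne l$. Then*
$$P(|u_k(s)|\le v\mid\mathcal F_{s-1/\Lambda})\le C\omega,\qquad P(|u_k(s)|\le v,\ |u_l(s)|\le v)\le C\omega^2,$$
*and $E\min(u_k(s)^{-2},v^{-2})\le C\Lambda/\omega$.*

*Proof.* Choose $\bar\mu=C\Lambda$ dominating all the $\mu_k$. For $r\le s$ set
$$V(r)=v^2+\frac{1-e^{-2\bar\mu(s-r)}}{2\bar\mu},\qquad \Phi(r,x)=\frac{v}{\sqrt{V(r)}}\exp\Big(-\frac{x^2e^{-2\bar\mu(s-r)}}{2V(r)}\Big).$$
Then $\Phi_r-\bar\mu x\Phi_x+\frac12\Phi_{xx}=0$ and $x\Phi_x\le0$. By Itô's formula, $\Phi(r,u_k(r))$ is a bounded nonnegative supermartingale. So is its product with $\Phi(r,u_l(r))$, because their covariation vanishes.

Since $\Phi(s,x)=e^{-x^2/(2v^2)}$ and $\Phi(s-1/\Lambda,\cdot)\le C\omega$, the two probability bounds follow. The last expectation equals $\int_v^\infty2x^{-3}P(|u_k(s)|\le x)\,dx\le C\sqrt\Lambda/v$. ∎

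## 3. Main results

Fix $\beta,L>0$, and let $K$ be the largest integer smaller than $\beta$. Let $\Theta$ consist of the $K$ times differentiable functions $\theta:[0,T]\to[\theta_-,\theta_+]$ with $|\theta^{(K)}(t)-\theta^{(K)}(s)|\le L|t-s|^{\beta-K}$. For a class $\mathcal B$ of perturbations define
$$\mathcal R_N(\mathcal B)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ b\in\mathcal B}\ \sup_{t_1\le t\le t_2}E|\hat\theta(t)-\theta(t)|^2.$$
The infimum is over all estimators based on $u_1,\dots,u_N$.

Let $R$ be bounded and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,K$. We consider estimators
$$\hat\theta(t)=\frac1{hF}\sum_{k\le N}\int_0^TR\Big(\frac{s-t}h\Big)g_k(u_k(s))\,\big(du_k(s)-\kappa_ku_k(s)\,ds\big).\tag{3.1}$$
The choice of Huebner and Lototsky (2000a) is
$$g_k(x)=1/x\quad(|x|>v),\qquad g_k(x)=1/v\quad(|x|\le v).\tag{3.2}$$

**Theorem 3.1.** *Assume (H1)–(H3), and put*
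$$\mathcal L=1+\frac{\log N}{\log(2+1/\rho)},$$
*with $\mathcal L=1$ for $\rho=0$. Then, uniformly in $0\le\rho\le\rho_0$,*
$$\mathcal R_N(\mathcal D_N(\rho))\asymp\Big(\frac{\sqrt{\mathcal L}}{N^{q+1}}\Big)^{2\beta/(2\beta+1)}.$$

**Theorem 3.2.** *Assume (H1)–(H3), fix $0<\rho\le\rho_0$, and put*
$$\gamma_1=\frac{q+1-p}{3\beta+1},\qquad\gamma_2=\frac q{2\beta+1},\qquad\gamma=\max(\gamma_1,\gamma_2,0).$$
*Then $\mathcal R_N(\mathcal P_N(\rho))\asymp N^{-2\beta\gamma}$. If $\gamma=\gamma_1>0$, this rate is attained by (3.1)–(3.2) with $h=N^{-\gamma}$ and $v=N^{-p-a/2}h^\beta$.*

**Remark 3.3.** (i) At $\rho=0$, Theorem 3.1 gives the classical nonparametric rate for information $N^{q+1}$. The new content is the dependence on $\rho$. In particular, the classical rate survives perturbations of size $\rho_N$ if and only if $\rho_N=O(N^{-c})$ for some $c>0$.

(ii) Under predictable perturbations of fixed size, uniformly consistent estimation is possible exactly when $m_1>\min\{m,(4m-d)/3\}$. This is stronger than $q>-1$.

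(iii) The case $t_1=t_2$ is allowed, so the lower bounds hold at each interior time. We do not determine exact constants, and the estimators use knowledge of the parameter classes.

We begin with two facts used in both proofs. By the trace condition, the error of (3.1) is $Y_1+Y_2+Y_3$, where, with $R_h(s)=h^{-1}R((s-t)/h)$,
$$Y_1=\int R_h\theta\,ds-\theta(t),\qquad Y_2=\frac1F\sum_k\int R_h\,g_k(u_k)\,dw_k,$$
$$Y_3=\frac1F\sum_k\int R_h\,(\theta\nu_k+b_k)\big(u_kg_k(u_k)-1\big)\,ds.$$
Here $|Y_1|\le Ch^\beta$ by Taylor's formula, and $|\theta\nu_k+b_k|\le Ck^a$.

For the lower bounds, let $\theta_*=(\theta_-+\theta_+)/2$ and $f(s)=h^\beta\psi((s-t)/h)$. The function $\psi$ is smooth and supported in $[-1,1]$, with $\psi(0)>0$. It is scaled so that $\theta_*+f\in\Theta$ for $h\le1$. Let $\mathbb Q_0,\mathbb Q_1$ be mixtures over $b\in\mathcal B$ of observation laws with coefficients $\theta_*$ and $\theta_*+f$. The two-point inequality [Tsybakov (2009), Theorem 2.2] gives
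$$\mathcal R_N(\mathcal B)\ge c\,h^{2\beta}e^{-\mathrm{KL}},\tag{3.3}$$
where KL is their Kullback–Leibler divergence in either direction.

**Proof of Theorem 3.1: upper bound.** Take $h=(\sqrt{\mathcal L}/I)^{1/(2\beta+1)}$ and $n=\lfloor\sqrt N\rfloor$. Note that $h\le N^{-c}$.

The estimator will be projected onto $[\theta_-,\theta_+]$, and will use only the modes $k>n/2$ on $[t-h,t+h]$. Replacing $u(0)$ by zero changes the law of these data by $O(e^{-N^c})$ in total variation. This follows from (2.3), the bound on the means and the Markov property. We may thus assume $u(0)=0$.

*Step 1: approximate variances.* Functions in $\Theta$ are uniformly Hölder of order $\min(\beta,1)$. The part of (2.2) with $r<s-k^{-a/2}$ is exponentially small. Hence there is $c_0\in(0,1/8]$ such that, with $\delta=\rho+N^{-c_0}$,
$$\Big|\frac1{2D_k^2(s)}-\lambda_k(\theta(t))\Big|\le\delta k^a,\qquad k>n/2,\quad|s-t|\le h.\tag{3.4}$$
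Put
$$\hat\Xi=\sum_{n/2<k\le n}\nu_ku_k^2(t),\qquad \Xi(y)=\sum_{n/2<k\le n}\frac{\nu_k}{2\lambda_k(y)},$$
and let $\tilde\theta$ minimize $|\hat\Xi-\Xi(y)|$ over $[\theta_-,\theta_+]$. We have $\Xi'\asymp n^{1-2p}$ and $|E\hat\Xi-\Xi(\theta(t))|\le C\delta n^{1-p}$. By independence, every fixed $L^r$ norm of $\hat\Xi-E\hat\Xi$ is $O(n^{1/2-p})$. Thus
$$|\tilde\theta-\theta(t)|\le C\delta n^p\tag{3.5}$$
outside an event whose probability decays faster than any power of $N$. That event contributes negligibly to the risk.

Condition on a value of $\tilde\theta$ satisfying (3.5). The modes $k>n$ are independent of $\tilde\theta$, and for them $|\nu_k(\tilde\theta-\theta(t))|\le C\delta k^a$. With a sufficiently large constant $C_0$, define
$$\tau_k^{-2}=2\max\{\lambda_k(\tilde\theta)-C_0\delta k^a,\ (\underline c-\rho_0)k^a\}.$$
By (2.2)–(2.3) and (3.4), $u_k(s)/\tau_k$ is centered normal with variance $1+z_k(s)$, where
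$$-\delta_*\le z_k(s)\le0,\qquad\delta_*=\min(C\delta,1-c).$$
In particular, its density is at most $C$ times the standard normal density. Let $J$ be the least integer with $\delta_*^J\le(N\Lambda)^{-1}$. Then $J\le C\mathcal L$.

*Step 2: the weights.* Let $H_j$ be the monic Hermite polynomials for a standard normal variable $\xi$, and put $P_j=H_{2j}/H_{2j}(0)$. In (3.1) take
$$g_k=0\quad(k\le n),\qquad g_k(x)=\frac{1-P_J(x/\tau_k)}x\quad(k>n).$$
The Hermite recurrence gives $P_j(x)-P_{j+1}(x)=(-1)^jxH_{2j+1}(x)/(2j+1)!!$. Write $\alpha_j=(2j+1)!!/(2j)!!\asymp\sqrt{j+1}$. The generating function and orthogonality give
$$EP_J(\sqrt{1+z}\,\xi)=(-z)^J,\qquad EP_J^2(\xi)=\frac{2J+1}{\alpha_J},\qquad E\Big(\frac{1-P_J(\xi)}\xi\Big)^2=\sum_{j<J}\frac1{\alpha_j}.$$
The last two quantities are $O(\sqrt J)$. Therefore $Eg_k^2(u_k(s))\le C\Lambda\sqrt J$ and $EY_2^2\le C\sqrt J/(Ih)$. Moreover,
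$$|EY_3|\le\frac{C(n^{1+a}+N\Lambda\delta_*^J)}{|F|}\le CI^{-1/2}.$$

The correlation of $u_k(s)$ and $u_k(s')$ is at most $Ce^{-ck^a|s-s'|}$. By Hermite expansion, the same bound holds for the absolute correlation of square integrable functions of these variables. Hence
$$\operatorname{var}Y_3\le\frac{C\sqrt J}{F^2h}\sum_{k\le N}k^{2a}k^{-a}\le\frac{C\sqrt J}{Ih}.$$
The risk is at most $C(h^{2\beta}+\sqrt{\mathcal L}/(Ih))\le Ch^{2\beta}$. ∎

The lower bound rests on a statement about one group of modes during one short time interval. Let
$$dX_k=-r_kX_k\,ds+d\tilde w_k,\qquad k\le M,\quad 0\le s\le\ell,$$
with independent Brownian motions $\tilde w_k$. For bounded deterministic $\eta:[0,\ell]\to\mathbb R^M$ put
$$S(\eta)=\sum_k\int\eta_kX_k\,d\tilde w_k,\qquad\mathcal E(\eta)=\exp\Big(S(\eta)-\frac12\sum_k\int\eta_k^2X_k^2\,ds\Big).$$
Thus $\mathcal E(\eta)$ is the likelihood ratio for replacing $r_k$ by $r_k-\eta_k(s)$.

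**Lemma 3.4.** *Given $0<r_-\le r_+$ and $K_0$, there are $z_*\in(0,1/250]$ and $C$ with the following property. For $0<z_0\le z_*$ and an integer $J\ge1$, set*
$$M=\lceil z_0^{-8J}\rceil,\qquad\ell_0=\lceil\log M\rceil^2,\qquad\ell=\lceil\log M\rceil^3.$$
*Let $r_k\in[r_-,r_+]$, and let $\varepsilon$ be a Borel function on $[0,\ell]$ bounded by $M^{-5}$ in absolute value. Then there are finitely supported priors $\Pi_0,\Pi_1$ on functions $\eta$ such that:*

*(a) under $\Pi_i$, $|\eta_k(s)|\le(2r_++1)z_0$ and $\sum_k\eta_k(s)=iM\varepsilon(s)$ for all $s$;*

*(b) the mixtures $Z_i=\int\mathcal E\,d\Pi_i$ satisfy $Z_0\ge1/2$ and*
$$E(Z_1-Z_0)^2\le CM\Big(J^{-1/2}\int_0^\ell\varepsilon^2+\int_0^{\ell_0}\varepsilon^2\Big)$$
*whenever the $X_k(0)$ are independent Gaussian variables, independent of the noise, with $EX_k^2(0)\le K_0$.*

The lemma is proved in the Appendix.

**Proof of Theorem 3.1: lower bound.** Keep the same $h$. Taking $b=0$ under both hypotheses gives, by (2.3),
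$$\mathrm{KL}=\frac12\int f^2\sum_k\nu_k^2Eu_k^2\,ds\le CIh^{2\beta+1}=C\sqrt{\mathcal L}.$$
By (3.3), we may therefore assume that $\mathcal L$ exceeds any prescribed constant.

Rescale the modes $N/2<k\le N$ by $X_k(s)=\sqrt\Lambda\,u_k(s/\Lambda)$. Their unperturbed rates $r_k=\lambda_k(\theta_*)/\Lambda$ lie in a fixed interval $[r_-,r_+]$. By (2.3), $EX_k^2(s)\le K_0$ for $s\ge\Lambda t_1/2$ under every admissible deterministic perturbation.

For small constants $c',c''\in(0,1)$ take
$$z_0=\min(z_*,c'\rho),\qquad J=\Big\lfloor\frac{c''\log N}{\log(1/z_0)}\Big\rfloor.$$
Since $\mathcal L$ is large, $J\ge1$ and $J\asymp\mathcal L$. Also $M\le2N^{8c''}$ and $\rho\ge z_0\ge N^{-c''}$.

Arrange $N'\ge N/4$ of these modes into disjoint groups of size $M$, and put
$$\varepsilon(s)=\frac{Ff(s/\Lambda)}{N'\Lambda}.$$
Recall that $h\le N^{-c}$. For $c''$ small enough, we thus have $|\varepsilon(s)|\le Ch^\beta\le M^{-5}$ and $|\nu_kf|\le\rho k^a/2$.

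Cut the rescaled time axis into blocks of length $\ell$. Averaging over translations of the grid, we can choose it so that the initial segments of length $\ell_0$ carry at most a fraction $\ell_0/\ell\le1/J$ of $\int\varepsilon^2$. The blocks meeting the support of $\varepsilon$ lie in $(\Lambda t_1/2,\Lambda T)$.

For each such block and each group, draw $\eta$ independently from the corresponding prior $\Pi_i$. Set $\eta=0$ at all other times and for all other modes. Under hypothesis $i\in\{0,1\}$ take
$$\theta=\theta_*+if,\qquad b_k(s)=\Lambda\eta_k(\Lambda s)-i\nu_kf(s),\qquad k\le N.$$
By (a), $\sum_kb_k=0$ at every time, and $|b_k|\le\rho k^a$ if $c'$ is small. Every realization therefore belongs to $\mathcal D_N(\rho)$. Under both hypotheses, $\mu_k(s)=\lambda_k(\theta_*)-\Lambda\eta_k(\Lambda s)$.

Given the observed past, the path of a group on a block has density $Z_i$ with respect to the unperturbed law started at its current state $x$. The conditional divergence is at most
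$$E_x\frac{(Z_1-Z_0)^2}{Z_0}\le2E_x(Z_1-Z_0)^2.$$
Conditionally on the earlier draws of $\eta$, the coordinates of $x$ are independent Gaussian variables with second moments at most $K_0$. So (b) applies. Outside the selected blocks and groups the transition laws agree. The chain rule now gives
$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le\frac{CN'}{\sqrt J}\int\varepsilon^2=\frac{CF^2}{\sqrt J\,N'\Lambda}\int f^2\le\frac{CIh^{2\beta+1}}{\sqrt J}\le C.$$
Inequality (3.3) completes the proof. ∎

**Proof of Theorem 3.2.** *Lower bound.* Let $h=h_0N^{-\gamma}$, where $h_0=\min(1,t_1/2,T-t_2)$, and let $n=\lceil N^{1-p}h^\beta/8\rceil$. Form $n$ disjoint groups of $M=\lfloor N/(2n)\rfloor\asymp N/n$ modes in $(N/2,N]$.

Set $\pi_k(s)=1/n$ if $k$ is the first index minimizing $|u_k(s)|$ in its group, and $\pi_k(s)=0$ for all other $k\le N$. Compare $(\theta_*,0)$ with
$$\theta=\theta_*+f,\qquad b_k=f\,(F\pi_k-\nu_k).$$
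Since $\sum_k\pi_k=1$ and $|F|h^\beta/n\le C\Lambda$, condition (2.1) holds if $\psi$ is small enough. The drifts differ by $Ff\pi_ku_k$. This has linear growth, so Girsanov's theorem constructs the second law from the first.

Under the first law, (2.3) gives $P(\sqrt\Lambda|u_k(s)|>x)\le e^{-cx}$ for all $x\ge0$ and $k>N/2$. By independence, the minimum of $u_k^2(s)$ over a group has mean at most $C/(M^2\Lambda)$. Thus
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\frac{CF^2h^{2\beta+1}}{nM^2\Lambda}\le CIh^{2\beta+1}\frac nN\le C\big(N^qh^{2\beta+1}+N^{q+1-p}h^{3\beta+1}\big)\le C.$$
Now apply (3.3).

*Upper bound for $\gamma=\gamma_1>0$.* Put $h=N^{-\gamma}$ and $\omega=N^{-p}h^\beta$. The inequality $\gamma_1\ge\gamma_2$ is equivalent to $N\omega\ge1$. For (3.2) we have $|xg_k(x)-1|\le2\cdot\mathbf 1\{|x|\le v\}$. Proposition 2.1 therefore yields
$$EY_2^2\le\frac C{Ih\omega}\le Ch^{2\beta},\qquad EY_3^2\le\frac{C\Lambda^2}{F^2}(N\omega+N^2\omega^2)\le Ch^{2\beta}.$$

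*Upper bound for $\gamma=\gamma_2>0$.* We now discard every instant at which some mode is small. Take $h=N^{-\gamma}$, $\omega=c''/N$ and
$$\chi(s)=\mathbf 1\{\min_{k\le N}|u_k(s)|>\omega\Lambda^{-1/2}\}.$$
Let $U_s$ be the column vector with entries $((s-t)/h)^j$, $0\le j\le K$. With all integrals over $[t-h,t+h]$, put
$$T_0=\int(1-\chi)\,ds,\qquad Q=\frac1h\int\chi\,U_sU_s^\top ds.$$
For a small fixed $c'$, the event $T_0\le c'h$ implies $\|Q^{-1}\|\le C$. On this event estimate $\theta(t)$ by the first coordinate of
$$Q^{-1}\frac1{hF}\sum_k\int\chi\,U_s\,\frac{du_k-\kappa_ku_k\,ds}{u_k}.$$
Otherwise use $\theta_*$.

The perturbation cancels exactly, so the drift part is $Q^{-1}h^{-1}\int\chi U_s\theta(s)\,ds$. Polynomials of degree $K$ are reproduced, and its first coordinate is therefore $\theta(t)+O(h^\beta)$. Before multiplication by $Q^{-1}$, the martingale part has second moment at most $C/(Ih\omega)\le Ch^{2\beta}$.

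It remains to bound $P(T_0>c'h)$. Since $q\le a$, the quantity $h\Lambda$ is a positive power of $N$. We have
$$\Lambda T_0\le\int_0^1\sum_{0\le j<\lceil2h\Lambda\rceil}\Big[1-\chi\Big(t-h+\frac{j+y}\Lambda\Big)\Big]dy.$$
For fixed $y$, each indicator has conditional mean at most $Cc''$ given the preceding ones, by Proposition 2.1. Jensen's inequality gives $Ee^{\Lambda T_0}\le e^{Cc''h\Lambda}$, with $C$ independent of $c''$. For small $c''$, it follows that $P(T_0>c'h)\le e^{-c'h\Lambda/2}$, which is negligible.

Finally, for $\gamma=0$ the constant estimator suffices. ∎

## 4. Examples

**The heat equation.** Huebner and Lototsky (2000a) consider $du=(\theta(t)\Delta u-u)\,dt+dW$ on $(0,1)$ with $\beta=4$, and obtain the bound $N^{-24/17}$. Here $p=0$ and $q=2$. For $\theta_->0$ and small fixed $\rho>0$, our theorems give the following orders.

| Perturbation | Minimax risk |
|---|---|
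| none | $N^{-8/3}$ |
| deterministic | $N^{-8/3}(\log N)^{4/9}$ |
| predictable | $N^{-24/13}$ |

Their estimator attains the last rate with $h=N^{-3/13}$ and $v=N^{-25/13}$.

**Anisotropy.** On the unit square, with zero initial and boundary values, take $A_0=0$, $A_1=\Delta$ and $B=\theta'(\partial_x^2-\partial_y^2)$, where $\theta,\theta'$ are constant and $\theta'$ is small. By symmetry, $B$ has zero trace on the modes $(j,l)$ with $j^2+l^2\le n^2$.

The likelihood estimator that ignores $B$ is $\sum\nu_k\int u_k\,du_k\big/\sum\nu_k^2\int u_k^2\,dt$. By the law of large numbers, its numerator is asymptotic to $\frac T2\sum|\nu_k|$. Its denominator is asymptotic to $\frac T2\sum|\nu_k|/(\theta+\theta'\cos2\vartheta_k)$, where $\vartheta_k$ is the polar angle of $(j,l)$. The estimator thus converges to $\sqrt{\theta^2-\theta'^2}$ rather than to $\theta$.

**Other orders.** For $A_0=0$ and $A_1=-\Delta^2$ on an interval, the two regimes of Theorem 3.2 meet at $\beta=1/2$. For $du=(\Delta+\theta(t))u\,dt+dW$ in dimensions three and four, uniformly consistent estimation is possible under deterministic perturbations, but impossible under predictable ones of fixed size.

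## Appendix: Construction of the priors

The density of $N(0,1+z)$ relative to the law of a standard normal variable $\xi$ is
$$\Gamma(z,x)=(1+z)^{-1/2}\exp\Big(\frac{zx^2}{2(1+z)}\Big).$$
We first combine these functions, for small $z$ only, into one that is concentrated near $x=0$.

**Lemma A.1.** *For $0<z_0\le1/250$ and an integer $J\ge1$, there is a finitely supported signed measure $\sigma$ on $[0,z_0]$, of total variation $\|\sigma\|\le z_0^{-2J}$, such that $\phi(x)=\int\Gamma(z,x)\,\sigma(dz)$ satisfies*
$$E\phi(\xi)=1,\qquad E\xi^2\phi^2(\xi)\le CJ^{-1/2},$$
*with an absolute constant $C$.*

*Proof.* Let $\sigma$ be the signed measure on the nodes $z_0i/(2J)$, $0\le i\le2J$, whose moments $\sigma_j=\int z^jd\sigma$ satisfy
$$\sigma_j=(-1)^j(1-j/J)_+,\qquad0\le j\le2J.$$
The mass at the $i$th node is the integral of the $i$th Lagrange polynomial. On the circle $|z|=z_0$ this polynomial is bounded by $(2e)^{2J}\binom{2J}i$. Only its coefficients of degree below $J$ contribute to the integral. Cauchy's inequalities therefore give
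$$\|\sigma\|\le Jz_0^{-J}(4e)^{2J}\le J(125/z_0)^J\le z_0^{-2J}.$$

We have $E\phi(\xi)=\sigma_0=1$. Gaussian integration gives
$$E\xi^2\Gamma(z,\xi)\Gamma(z',\xi)=(1+z)(1+z')(1-zz')^{-3/2}.$$
Expanding the last factor,
$$E\xi^2\phi^2(\xi)=\sum_{j\ge0}\alpha_j(\sigma_j+\sigma_{j+1})^2.$$
The quantity $|\sigma_j+\sigma_{j+1}|$ equals $1/J$ for $j<J$, vanishes for $J\le j<2J$, and is at most $2J2^{-J}z_0^{j-2J}$ for $j\ge2J$. Since $\alpha_j\le C\sqrt{j+1}$, the sum is $O(J^{-1/2})$. ∎

**Proof of Lemma 3.4.** Take $\sigma$ from Lemma A.1, so that $\|\sigma\|\le M^{1/4}$. By decreasing $z_*$ we may make $M$ as large as needed. Write $\|\cdot\|_r$ for the $L^r(P)$ norm, $|\eta|^2=\sum_k\int\eta_k^2$, and $\mathbf 1=(1,\dots,1)$.

*Step 1: small changes of drift.* The $X_k(s)$ are Gaussian with bounded second moments. By Jensen's inequality, any deterministic convex average of the $X_k^2(s)$ has a bounded exponential moment of some fixed order.

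This applies to $\langle S(\eta)\rangle/|\eta|^2$. Since $Ee^{yS}\le(Ee^{2y^2\langle S\rangle})^{1/2}$, the variable $|S(\eta)|/|\eta|$ has such a moment too. For $|\eta|\le c$, Taylor's formula now gives
$$\|\mathcal E(\eta)-1\|_8\le C|\eta|,\qquad\|\mathcal E(\eta)-1-S(\eta)\|_8\le C|\eta|^2.\tag{A.1}$$
Also $\mathcal E(\eta+\eta')=\mathcal E(\eta)\mathcal E(\eta')\exp(-\sum_k\int\eta_k\eta'_kX_k^2)$. The same moment bounds show that, for $|\eta|,|\eta'|\le c$,
$$\|\mathcal E(\eta+\eta')-\mathcal E(\eta)\|_2\le C|\eta'|.\tag{A.2}$$
All perturbations used below have norm at most $Cz_0$, so these estimates apply.

*Step 2: likelihood ratios that depend on the current state.* Put $\xi_k=\sqrt{2r_k}X_k$. Extend $\tilde w_k$ to negative times and define
$$\bar\xi_k(s)=\sqrt{2r_k}\int_{-\infty}^se^{-r_k(s-s')}d\tilde w_k(s').$$
For each $s$ these are independent standard normal variables. Let $s_j=\ell_0+j/M$ be the grid of mesh $1/M$ on $[\ell_0,\ell]$. Since $e^{-r_-\ell_0}\le1/M$,
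$$\|\xi_k(s')-\bar\xi_k(s)\|_{16}\le CM^{-1/2},\qquad s,s'\in[s_j,s_{j+1}].\tag{A.3}$$

Let $\mathbf d_k\in\mathbb R^M$ have $k$th coordinate $1$ and all other coordinates $-1/(M-1)$. Its coordinates sum to zero. For $z\in[0,z_0]$ put
$$y(s)=ze^{-2r_k(s_j-s)},\qquad\zeta(s)=\frac{2r_ky(s)}{1+y(s)}\mathbf 1\{s\le s_j\},\qquad\eta^{kjz}=\zeta\,\mathbf d_k.$$
On $[0,s_j]$ the function $\zeta$ solves the Riccati equation $\zeta'=2r_k\zeta-\zeta^2$. As in the classical Cameron–Martin formula, Itô's formula for $\zeta X_k^2/2$ then shows that the factor of $\mathcal E(\eta^{kjz})$ belonging to mode $k$ is exactly
$$\Gamma(z,\xi_k(s_j))\big/\Gamma(y(0),\xi_k(0)).$$

The reciprocal of the denominator is at most $2$. It differs from $1$ by at most $y(0)(1+\xi_k^2(0))$, and $y(0)\le1/M$. The other coordinates of $\eta^{kjz}$ have total squared norm $O(1/M)$. By (A.1), their joint factor is $1+O(M^{-1/2})$ in $L^8$. Finally,
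$$|\Gamma(z,x)-\Gamma(z,x')|\le|x-x'|(|x|+|x'|)e^{z_0(x^2+x'^2)}.$$
For small $z_*$, Hölder's inequality and (A.3) therefore give
$$\|\mathcal E(\eta^{kjz})-\Gamma(z,\bar\xi_k(s))\|_4\le CM^{-1/2},\qquad s\in[s_j,s_{j+1}].$$

Define predictable processes by
$$\Psi_k(s)=\int\mathcal E(\eta^{kjz})\,\sigma(dz)\quad\text{on }(s_j,s_{j+1}],\qquad\Psi_k=0\quad\text{on }[0,\ell_0],$$
and let $\bar\Psi_k=(M-1)^{-1}\sum_{l\ne k}\Psi_l$. The variables $\phi(\bar\xi_l(s))$ are independent, with mean one and $L^4$ norm at most $CM^{1/4}$. Hence, for $s>\ell_0$,
$$\|\Psi_k-\phi(\bar\xi_k)\|_4+\|\bar\Psi_k-1\|_4\le CM^{-1/4}.$$
Together with (A.3), Lemma A.1 and $M\ge J$, this yields
$$\|(1+\Psi_k-\bar\Psi_k)(s)\,X_k(s)\|_2\le CJ^{-1/4},\qquad s>\ell_0.\tag{A.4}$$

*Step 3: the priors.* Let $\varepsilon_j$ equal $\varepsilon$ on $(s_j,s_{j+1}]$ and zero elsewhere. Writing $[\eta]$ for the unit mass at $\eta$, set
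$$\Sigma=M^{-3}\sum_{k,j}\int\Big([\eta^{kjz}+M^3\varepsilon_j\mathbf d_k]-[\eta^{kjz}]\Big)\sigma(dz).$$
This signed measure has total mass zero. Its positive and negative parts thus have a common mass
$$\mathsf m\le M^{-3}\cdot M\cdot M\ell\cdot M^{1/4}\le M^{-1/2}.$$
Let $\Pi_0=(1-\mathsf m)[0]+\Sigma^-$. Let $\Pi_1$ be the translate of $(1-\mathsf m)[0]+\Sigma^+$ by $\varepsilon\mathbf 1$. These priors do not depend on the law of $X(0)$. Property (a) and the bound $Z_0\ge1/2$ are immediate.

Put $\delta=|\varepsilon\mathbf 1|\le M^{-9/2}\sqrt\ell$. By (A.1) and (A.2),
$$\Big\|Z_1-Z_0-S(\varepsilon\mathbf 1)-\int\mathcal E\,d\Sigma\Big\|_2\le C(\delta^2+\mathsf m\delta).$$
The functions $\eta^{kjz}$ and $\varepsilon_j$ live on disjoint time intervals, so their likelihood ratios multiply:
$$\int\mathcal E\,d\Sigma=M^{-3}\sum_{k,j}\Psi_k(s_{j+1})\big(\mathcal E(M^3\varepsilon_j\mathbf d_k)-1\big).$$
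Replace the last factor by $M^3S(\varepsilon_j\mathbf d_k)$. By (A.1) and $\|\Psi_k\|_4\le CM^{1/4}$, the resulting error in $L^2$ is at most
$$CM^{-3}M^{1/4}\sum_{k,j}M^6\int\varepsilon_j^2\le CM^{13/4}\delta^2\le CM^{-1}\delta.$$
Consequently,
$$\Big\|Z_1-Z_0-\sum_k\int_0^\ell\varepsilon\,(1+\Psi_k-\bar\Psi_k)X_k\,d\tilde w_k\Big\|_2\le CM^{-1/2}\delta.$$
Apply Itô's isometry, using $EX_k^2\le C$ on $[0,\ell_0]$ and (A.4) afterwards. Since $\delta^2=M\int\varepsilon^2$, this proves (b). ∎
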